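# A short proof of the convergence of Free-SVRG under arbitrary sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Free-SVRG is a variance reduced method for minimizing a strongly convex average of smooth convex functions. Sebbouh, Gazagnadou, Jelassi, Bach and Gower proved that it converges linearly for every inner loop length, provided the step size is at most $1/(2(\mathcal L+2\rho))$. Here $\mathcal L$ and $\rho$ are the expected smoothness and expected residual constants of the sampling. We prove their theorem in three displayed formulas, with the same Lyapunov function, step sizes and rate. We also derive $\mathcal L$ and $\rho$ from scratch for square-integrable sampling vectors, including the known values for mini-batching. The simplification lies in the structure of the argument; the elementary inequalities it uses are classical. A small change to the proof shows that, at a factor $3/2$ in the complexity bound, the reference point can be a plain average, which requires no knowledge of the strong convexity constant.

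## 1 Introduction

We study the finite sum problem

$$x^*\in\arg\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

with smooth convex terms $f_i$ and a $\mu$-strongly convex average $f$. SVRG [6] solves (1) by correcting sampled gradients with a full gradient, which is recomputed at a new reference point every $m$ steps. Its original analysis restarts each inner loop at the reference point and needs $m$ to be at least of the order of the condition number.

Free-SVRG has neither restriction. It was analysed by Sebbouh et al. [13], who note that it is the case $k=1$ of the $k$-SVRG method of Raj and Stich [11]. Their main result, [13, Theorem 4.1], covers all loop lengths and arbitrary sampling. Our purpose is to give a short, self-contained proof of it.

## 2 Background and Contributions

**Earlier proofs.** The closest arguments are those of [11] and [13]. For uniform sampling, Raj and Stich prove one recursion for the distance across an inner loop and a second for an auxiliary sequence bounding the gradient errors. They then combine the two and check the resulting coefficients. Sebbouh et al. first establish lemmas on expected smoothness, the expected residual and the second moment of the gradient estimate. They then propagate a distance bound through the inner loop and combine it with a bound at the new reference point.

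The other short analyses we know concern different statements. Those of [7, 10] replace the inner loop by a coin toss. The exposition [8] treats restarted SVRG with long loops, and [16] treats SAG, SAGA and IAG.

**A shorter route.** We treat the theorem for loop length $m$ as a weighted sum of $m$ copies of its case $m=1$.

- The sampling, the strong convexity and the step size enter a single inequality about two fixed points. No coefficient remains to be checked afterwards.
- That inequality also shows that the averaging weights are nonnegative, so no lemma comparing $\mu$ with $\mathcal L$ is needed.
- The inner loop is handled by one deterministic inequality for the whole Lyapunov function, valid for any sequence of points. There is no inner recursion to unroll and no auxiliary error sequence.

We obtain both mini-batch constants from one identity, without introducing smoothness constants for subsampled functions.

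**What is borrowed.** Subtracting from each $f_i$ its tangent at $x^*$, and splitting the gradient estimate at $x^*$, are ideas of Johnson and Zhang [6]. The constant $\mathcal L$ comes from [4, 5]. The constant $\rho$, the two-constant bound on the second moment and the Lyapunov function come from [13]. Potentials of the same type appear in [1, 12].

The geometric weights are those of [11], and telescoping against such weights is standard; see [15]. Proving a pathwise inequality and only then taking expectations is the pattern of online-to-batch conversion [2]. The mini-batch identity is the classical variance formula for sampling without replacement; see [9, Lemma 1].

**Scope.** The proof in [13] is already elementary. Ours rests on the same three tools: strong convexity, Jensen's inequality and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. It is a shorter route through them, and we claim no new convergence mechanism. We do not address the separate theorem in [13] on the decreasing step size method L-SVRG-D.

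## 3 Assumptions and Sampling

Norms are Euclidean and $d\ge1$. A differentiable function $h$ is *$\ell$-smooth* if $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac\ell2\|y-x\|^2$ for all $x,y$.

**Assumption 3.1.** Each $f_i$ is convex and $L_{\max}$-smooth, and $f$ is $L$-smooth, where $L_{\max},L>0$. The function $f$ has a minimizer $x^*$ and, for some $\mu\ge0$,

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2\qquad\text{for all }x,y. \tag{2}$$

As in [13], we allow $\mu=0$. The rates below are linear when $\mu>0$.

**Definition 3.1 (Sampling vector).** A random vector $v\in\mathbb R^n$ with law $\mathcal D$ is a *sampling vector* if every coordinate has mean one. We put $f_v:=\frac1n\sum_i v_if_i$, so that $\mathbb E\nabla f_v(x)=\nabla f(x)$.

**Definition 3.2 ($b$-nice sampling).** Draw $B$ uniformly among the subsets of $\{1,\dots,n\}$ of size $b$. Set $v_i=n/b$ for $i\in B$ and $v_i=0$ otherwise.

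## 4 Free-SVRG: from one step to any loop length

Given a step size $\alpha>0$ and a loop length $m\ge1$, define

$$q:=1-\alpha\mu,\qquad S_m:=\sum_{t=0}^{m-1}q^{m-1-t},\qquad p_t:=\frac{q^{m-1-t}}{S_m},$$

with the convention $0^0=1$.

> **Algorithm 1** Free-SVRG [11, 13]
>
> Choose $w_0=x_0^m\in\mathbb R^d$. For $s=1,2,\dots$:
>
> 1. Set $x_s^0=x_{s-1}^m$.
> 2. For $t=0,\dots,m-1$, draw $v\sim\mathcal D$ independently of the past and set
> $$x_s^{t+1}=x_s^t-\alpha\big(\nabla f_v(x_s^t)-\nabla f_v(w_{s-1})+\nabla f(w_{s-1})\big).$$
> 3. Set $w_s=\sum_{t=0}^{m-1}p_tx_s^t$.

### 4.1 Convergence analysis

Following [13], we call $\mathcal L\ge0$ an *expected smoothness* constant and $\rho\ge0$ an *expected residual* constant if, for all $x$,

$$\mathbb E\|\nabla f_v(x)-\nabla f_v(x^*)\|^2\le2\mathcal L\,(f(x)-f(x^*)), \tag{3}$$

$$\mathbb E\|\nabla f_v(x)-\nabla f_v(x^*)-\nabla f(x)\|^2\le2\rho\,(f(x)-f(x^*)). \tag{4}$$

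The following lemma supplies such constants. The theorem applies to every valid pair, and its proof does not use the lemma.

**Lemma 4.1 (Sampling constants).** Let Assumption 3.1 hold and let $v$ be a sampling vector.

(i) If $\mathbb E\|v\|^2<\infty$, then (3) holds with $\mathcal L=L_{\max}\mathbb E\|v\|^2/n$.

(ii) Whenever (3) holds, (4) holds with $\rho=\mathcal L$.

(iii) For $b$-nice sampling with $n\ge2$, (3) and (4) hold with

$$\mathcal L(b)=\theta L_{\max}+(1-\theta)L,\qquad \rho(b)=\theta L_{\max},\qquad\text{where }\theta:=\frac{n-b}{b(n-1)}.$$

These are the values in [13, Lemma 4.3]; the formula for $\mathcal L(b)$ goes back to [3, 4]. The moment condition in (i) holds whenever $v$ is determined by a random subset of the indices. It cannot be dropped: for $n=d=1$ and $f(x)=x^2/2$, inequality (3) says that $\mathbb Ev^2\le\mathcal L$.

**Theorem 4.1 (Sebbouh et al. [13]).** Let Assumption 3.1 hold, and let $v\sim\mathcal D$ be a sampling vector satisfying (3) and (4). Let $m\ge1$, and let $\alpha>0$ satisfy $2\alpha(\mathcal L+2\rho)\le1$. For the iterates of Algorithm 1, put

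$$\phi_s:=\|x_s^m-x^*\|^2+8\alpha^2\rho S_m\,(f(w_s)-f(x^*)).$$

Then, for all $s\ge0$,

$$\mathbb E\phi_s\le\beta^s\phi_0,\qquad\text{where }\beta:=\max\{(1-\alpha\mu)^m,\tfrac12\}.$$

Taking $\rho=\mathcal L$, as Lemma 4.1(ii) permits, gives the one-constant form of the theorem, with step size $\alpha\le1/(6\mathcal L)$ and Lyapunov coefficient $8\alpha^2\mathcal LS_m$. All proofs are in Appendix B, starting with that of the theorem.

### 4.2 Total complexity for $b$-nice sampling

The complexity bound of [13, Corollary 4.1] follows with the same constant.

**Corollary 4.1.** Let Assumption 3.1 hold with $\mu>0$ and $n\ge2$, and let $\epsilon\in(0,1)$. Use $b$-nice sampling and $\alpha=1/(2(\mathcal L(b)+2\rho(b)))$. Up to rounding to a whole number of loops, Algorithm 1 reaches $\mathbb E\|x_s^m-x^*\|^2\le\epsilon\phi_0$ within

$$C_m(b):=2\Big(\frac nm+2b\Big)\max\Big\{\frac{\mathcal L(b)+2\rho(b)}{\mu},\,m\Big\}\log\frac1\epsilon$$

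evaluations of individual gradients.

## 5 Plain averaging: a reference point that does not use $\mu$

The weights $p_t$ depend on $\mu$, which is why [13] goes on to study a loopless method. The geometric weights can instead be kept in the proof and removed from the algorithm. Taking a plain average as the reference point while continuing from the last iterate is an existing design [1, 12, 14]. Our argument gives it the following guarantee.

**Proposition 5.1.** Under the hypotheses of Theorem 4.1, replace step 3 of Algorithm 1 by $w_s=\frac1m\sum_{t=0}^{m-1}x_s^t$. Put

$$\bar\beta:=\max\{(1-\alpha\mu)^m,\,1/\sqrt2\},\qquad \bar\phi_s:=\|x_s^m-x^*\|^2+8\alpha^2\rho\, m\bar\beta\,(f(w_s)-f(x^*)).$$

Then $\mathbb E\bar\phi_s\le\bar\beta^s\bar\phi_0$. In the setting of Corollary 4.1, and up to the same rounding, $\frac32C_m(b)$ gradient evaluations suffice to reach $\mathbb E\|x_s^m-x^*\|^2\le\epsilon\bar\phi_0$.

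## A Normalization

Move the origin to $x^*$ and replace each $f_i(x)$ by $f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle$. Since $\nabla f(0)=0$, the average $f$ changes only by a constant. The differences $\nabla f_v(x)-\nabla f_v(w)$ do not change, so neither do the algorithm and the hypotheses. From now on we therefore assume

$$x^*=0,\qquad f_i(0)=0,\qquad\nabla f_i(0)=0.$$

In particular $\nabla f_v(x^*)=0$, and $f_i\ge0$ by convexity.

## B Proofs

### B.1 Proof of Theorem 4.1

Put $c:=8\alpha^2\rho$. For fixed $x$ and $w$, the vector $g=\nabla f_v(x)-(\nabla f_v(w)-\nabla f(w))$ has mean $\nabla f(x)$. Hence

$$\begin{aligned}
\mathbb E\|x-\alpha g\|^2&=\|x\|^2-2\alpha\langle\nabla f(x),x\rangle+\alpha^2\,\mathbb E\|g\|^2\\
&\le q\|x\|^2-2\alpha f(x)+4\alpha^2\big(\mathcal Lf(x)+\rho f(w)\big)\\
&\le q\|x\|^2-cf(x)+\tfrac c2f(w).
\end{aligned} \tag{5}$$

The second line uses (2) at $y=0$, and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ with (3) and (4). The third is the step size condition. Taking $w=0$ and $x\neq0$ in (5) shows that $q\ge0$, so the $p_t$ are probability weights.

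In loop $s$, let $\Delta_t:=\|x_s^{t+1}\|^2-q\|x_s^t\|^2+cf(x_s^t)$. Telescoping and Jensen's inequality give, along every trajectory,

$$\sum_{t=0}^{m-1}q^{m-1-t}\Delta_t=\|x_s^m\|^2-q^m\|x_s^0\|^2+cS_m\sum_{t=0}^{m-1}p_tf(x_s^t)\ \ge\ \phi_s-q^m\|x_s^0\|^2. \tag{6}$$

Each sample is independent of the past, so (5) gives $\mathbb E\Delta_t\le\frac c2\mathbb Ef(w_{s-1})$. All these expectations are finite, by induction from (5) and $0\le f\le\frac L2\|\cdot\|^2$. Taking expectations in (6) and using $x_s^0=x_{s-1}^m$, we get

$$\mathbb E\phi_s\le q^m\,\mathbb E\|x_{s-1}^m\|^2+\tfrac12\,cS_m\,\mathbb Ef(w_{s-1})\le\beta\,\mathbb E\phi_{s-1}.\qquad\blacksquare$$

### B.2 Proof of Lemma 4.1

A nonnegative $\ell$-smooth function $h$ satisfies $0\le h(x-\nabla h(x)/\ell)\le h(x)-\|\nabla h(x)\|^2/(2\ell)$. Apply this to $f$ and to each $f_i$, and write $u_i:=\nabla f_i(x)$. This gives

$$\|\nabla f(x)\|^2\le2Lf(x),\qquad\frac1n\sum_i\|u_i\|^2\le2L_{\max}f(x). \tag{7}$$

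(i) By Cauchy–Schwarz, $\|\nabla f_v(x)\|^2\le\frac{\|v\|^2}{n}\cdot\frac1n\sum_i\|u_i\|^2$. Take expectations and use (7).

(ii) The left side of (4) is the variance $\mathbb E\|\nabla f_v(x)\|^2-\|\nabla f(x)\|^2$, which is at most the left side of (3).

(iii) We have $\mathbb E[v_iv_j]=\frac{n(b-1)}{b(n-1)}=1-\theta$ for $i\ne j$, and $\mathbb E[v_i^2]=\frac nb=1-\theta+n\theta$. Expanding the square,

$$\mathbb E\|\nabla f_v(x)\|^2=\frac1{n^2}\sum_{i,j}\mathbb E[v_iv_j]\langle u_i,u_j\rangle=(1-\theta)\|\nabla f(x)\|^2+\frac\theta n\sum_i\|u_i\|^2.$$

Since $0\le\theta\le1$, the bounds (7) give (3) with $\mathcal L(b)$. Subtracting $\|\nabla f(x)\|^2$ leaves at most $\frac\theta n\sum_i\|u_i\|^2$, which gives (4) with $\rho(b)$. $\blacksquare$

### B.3 Proof of Corollary 4.1

Since $0\le q\le e^{-\alpha\mu}$ and $\frac12\le e^{-1/2}$, we have $\beta\le\exp(-\min\{m\alpha\mu,\frac12\})$. Thus $\beta^s\le\epsilon$ once $s\ge\max\{1/(m\alpha\mu),2\}\log(1/\epsilon)$. Each loop evaluates at most $n+2bm$ individual gradients, and the product of these two quantities is $C_m(b)$. $\blacksquare$

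### B.4 Proof of Proposition 5.1

Keep $c$ and $\Delta_t$ from B.1. Inequality (5) holds for every $w$, so we still have $\mathbb E\Delta_t\le\frac c2\mathbb Ef(w_{s-1})$.

Let $r:=\bar\beta^{1/m}$. Then $r\ge q$, and $\bar\beta\le r^{m-1-t}\le1$ for $0\le t<m$. Using $f\ge0$, telescoping and Jensen's inequality,

$$\sum_{t=0}^{m-1}r^{m-1-t}\Delta_t\ \ge\ \|x_s^m\|^2-\bar\beta\|x_s^0\|^2+c\bar\beta\sum_{t=0}^{m-1}f(x_s^t)\ \ge\ \bar\phi_s-\bar\beta\|x_s^0\|^2.$$

The weights sum to at most $m$, and $\frac12\le\bar\beta^2$. Taking expectations therefore gives

$$\mathbb E\bar\phi_s\le\bar\beta\,\mathbb E\|x_{s-1}^m\|^2+\tfrac12\,cm\,\mathbb Ef(w_{s-1})\le\bar\beta\,\mathbb E\bar\phi_{s-1}.$$

Finally, $1/\sqrt2\le e^{-1/3}$, so $\max\{1/(m\alpha\mu),3\}\log(1/\epsilon)$ loops suffice. This is at most $3/2$ times the number in B.3. $\blacksquare$
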